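# Uniform Pareto Objectives for Every Choice of Units

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiobjective optimization (MOO), a Pareto front (PF) is usually reported through finitely many Pareto objectives. Recent methods make them uniform by maximizing their minimal pairwise distance. This distance depends on the units of the objectives, which a decision maker may change after the optimization has ended. We ask how many Pareto objectives must be stored so that, *in every choice of units*, they cover the PF within the separation of the best $N$-point design for those units. For $m$ objectives, the worst-case answer is $\Theta(N)$ when every weight ray meets the PF, and $\Theta(N\log^{m-2}N)$ for connected PFs. For arbitrary PFs it is $N^{R_{m-1}}$ up to logarithmic factors, where $R_d$ is the largest effective resistance of a planted binary tree with $d$ leaves. For $m=2,3,4,5,6$ the exponents are $1,\ 3/2,\ 8/5,\ 7/4,\ 55/31$. They increase to $2$, so a subquadratic number of points suffices for any fixed number of objectives.

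## 1 Introduction

Applications of MOO trade off quantities with no common unit, such as mass against displacement or accuracy against fairness. Pareto dominance suits these problems because multiplying an objective by a positive constant does not change which solutions are optimal.

A finite representation of the PF loses this invariance. Zhang et al. (2024a) introduced UMOEA/D, which adjusts the weights of MOEA/D (Zhang and Li, 2007) so that $N$ Pareto objectives have maximal separation $\delta^*$. Under a mild condition, every point of the PF then lies within $\delta^*$ of the design, a property they call *non-asymptotic uniformity*. They also test the method on objectives with unequal ranges. In each run, however, the units are fixed first, and the guarantee refers to those units only.

### 1.1 Challenges for uniformity under unknown units

Normalization is known to affect the output of MOO algorithms (He et al., 2021), and different users weigh the objectives differently. One would like to compute a single archive from which every user can extract a uniform design.

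A design for one choice of units does not serve this purpose. The simplex lattice is evenly spread on a linear PF, but its points merge into a few clusters when one objective receives a much larger scale than the others. Refining the lattice until it works in all units takes order $N^{m-1}$ points (Section 5). Storing one design per choice of units gives no bound either, because the ratios between scales are unbounded.

### 1.2 Our contributions

We determine the size of such an archive under the full mapping and connectedness assumptions used by Zhang et al. (2024a), and also without them. Table 1 summarizes the three results.

1. Under full mapping, $O(N)$ Pareto objectives are uniform in all units at once. No smoothness is needed, and the constant does not depend on the PF.
2. For connected PFs, the worst-case size is $\Theta(N\log^{m-2}N)$.
3. For arbitrary PFs, we find the exact exponent of $N$ for every $m$. It comes from an extremal problem on coordinatewise minima, which we solve up to constants.

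**Table 1.** Worst-case archive size. Entries in the last row with $m\ge3$ are tight up to a factor $O(\log^m N)$. All others are tight up to constants.

| PF | $m=2$ | $m=3$ | $m=4$ | $m=5$ | General $m$ |
|---|---|---|---|---|---|
| Full mapping | $N$ | $N$ | $N$ | $N$ | $N$ |
| Connected | $N$ | $N\log N$ | $N\log^2N$ | $N\log^3N$ | $N\log^{m-2}N$ |
| Arbitrary | $N$ | $N^{3/2}$ | $N^{8/5}$ | $N^{7/4}$ | $N^{R_{m-1}}$ |

## 2 Multiobjective preliminaries

Consider the problem $\min_{x\in\mathscr X}(f_1(x),\dots,f_m(x))$ with $m\ge2$, and write $[m]=\{1,\dots,m\}$. Vectors are compared coordinatewise. The **Pareto front** $\mathcal T$ is the set of minimal attainable objective vectors, and its elements are **Pareto objectives**.

A PF is an **antichain**: no two distinct elements satisfy $y\le y'$. Conversely, every antichain is the PF of the identity map on itself. Throughout, a PF means a nonempty compact antichain in $\mathbb R^m$. The weight simplex is denoted by $\Delta_{m-1}$.

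A **choice of units** is a vector $s\in(0,\infty)^m$. It defines a distance and, for $N\ge2$, an optimal separation:

$$
\rho_s(y,y')=\Big(\sum_{i=1}^m s_i^2(y_i-y_i')^2\Big)^{1/2},\qquad
\delta_N(\mathcal T,s)=\max_{y^{(1)},\dots,y^{(N)}\in\mathcal T}\ \min_{i<j}\rho_s(y^{(i)},y^{(j)}).
$$

Thus $\delta_N(\mathcal T,s)$ is the value $\delta^*$ that UMOEA/D targets in the units $s$. Repeated points are allowed, so it is zero when $|\mathcal T|<N$.

We write $a\wedge b$ and $a\vee b$ for the coordinatewise minimum and maximum, and put $A\wedge a=\{b\wedge a:b\in A\}$. The map $\pi_i$ deletes coordinate $i$, and $\mathbf 1$ is the all-ones vector. Asymptotic notation refers to $N\to\infty$. Implied constants depend only on the dimension and the accuracy $\varepsilon$, never on the PF.

## 3 Related work

Two lines of research are close to this paper. One constructs uniform representations of a PF, and the other studies small summaries of point sets.

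### 3.1 Uniform designs on the PF

Coverage and separation were proposed as quality measures by Sayın (2000). Following UMOEA/D, Zhang et al. (2024b) showed that a max-packing design attains the optimal fill distance within a factor of four. SURF and SURFACE (Jiang et al., 2026a,b) steer scalarization weights toward uniform arc length or a prescribed surface density. Emmerich et al. (2026) obtain exact $\ell_1$ spacing on ordered fronts. Each of these guarantees concerns one fixed metric.

The multiplicative approximate Pareto sets of Papadimitriou and Yannakakis (2000) are independent of units. They guarantee approximate dominance, and their size depends on the ratios of objective values. Adapting their grid argument to our question gives $O(N^{m-1})$ points (Lemma 4.3). We are not aware of earlier work on simultaneous uniformity in all units.

### 3.2 Coresets and antichains

For one Euclidean metric in fixed dimension, farthest-point selection (Gonzalez, 1985) gives a coreset of size $O(N)$ for max-min diversity (Ceccarello et al., 2017). Our archives are such coresets for all diagonal metrics at once.

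Several of our tools are known. We use the projection inequality for antichains (Engel et al., 2020) and the dispersion of Halton points (Rote and Tichy, 1996). The upper bound for connected PFs takes a union of anisotropic grids, as in sparse grids (Bungartz and Griebel, 2004). The first step in the proof of Theorem 4.8 is a weak form of the box-covering theorem of Bárány and Lehel (1987). Rey (2026) studies all pairwise meets of an antichain, whereas we count the meets of an arbitrary set with one of its elements.

## 4 The proposed archives

We first define archives and reduce their construction to a hitting problem. We then treat the three classes of PFs in increasing generality. Proofs are in Appendix B.

### 4.1 Archives and transversals

**Definition 4.1 (Uniformity in all units).** Let $\varepsilon>0$. A finite set $Y\subseteq\mathcal T$ is an **$(N,\varepsilon)$-archive** if

$$
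\max_{y\in\mathcal T}\min_{y'\in Y}\rho_s(y,y')\le\varepsilon\,\delta_N(\mathcal T,s)\qquad\text{for every }s\in(0,\infty)^m.
$$

For $\varepsilon=1$, this is the non-asymptotic guarantee of UMOEA/D, required in all units. The definition is invariant under translating and rescaling the objectives.

For small $\varepsilon$, an archive also contains nearly optimal designs. Moving each point of an optimal design to its nearest archive point, and using $\delta_N\le\delta_{N'}$, gives

$$
\delta_{N'}(Y,s)\ge(1-2\varepsilon)\,\delta_{N'}(\mathcal T,s)\qquad\text{for all }s\text{ and all }2\le N'\le N. \tag{1}
$$

If $|\mathcal T|<N$, then $\mathcal T$ itself is an archive. In upper bounds we therefore assume $|\mathcal T|\ge N$.

**Definition 4.2 (Transversal).** For a level $k\in\mathbb Z^m$, a **$k$-cell** is a box $\prod_i[c_i2^{-k_i},(c_i+1)2^{-k_i})$ with index $c\in\mathbb Z^m$. Let $\nu_S(k)$ be the number of $k$-cells that meet a set $S$. A cell is **occupied** if it meets $\mathcal T$, and $k$ is **$n$-admissible** if $\nu_{\mathcal T}(k)\le n$. An **$n$-transversal** is a subset of $\mathcal T$ that meets every occupied cell of every $n$-admissible level.

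**Lemma 4.3.** *Let $|\mathcal T|\ge N$ and $n=\lceil(2+4\sqrt m/\varepsilon)^m\rceil N$.*

① *For every $s$, some $n$-admissible level has cells of $\rho_s$-diameter at most $\varepsilon\delta_N(\mathcal T,s)$. Hence every finite $n$-transversal is an $(N,\varepsilon)$-archive.*

② *There is an $n$-transversal with at most $mn^{m-1}$ points.*

Part ② already gives a linear archive for two objectives.

### 4.2 Fronts with full mapping

The following is Assumption 4.1 of Zhang et al. (2024a). It holds, for example, for DTLZ1–4.

**Assumption 4.4 (Full mapping).** There is a point $z$ with $z\le y$ for all $y\in\mathcal T$ such that, for every $\lambda\in\Delta_{m-1}$, the ray $\{z+t\lambda:t\ge0\}$ meets $\mathcal T$.

**Theorem 4.5.** *For every $\varepsilon>0$, each PF satisfying Assumption 4.4 has an $(N,\varepsilon)$-archive of size $O(N)$. The PF $\Delta_{m-1}$ requires $\Omega(N)$ points.*

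The archive is obtained by placing Halton points on the coordinate faces through $z$ and moving them parallel to an axis until they reach the PF.

### 4.3 Connected fronts

Full mapping fails when some weight rays miss the PF, as Zhang et al. (2024a) observe on their engineering benchmarks. Connectedness alone still gives a nearly linear bound.

**Theorem 4.6.** *For every $\varepsilon>0$, each connected PF has an $(N,\varepsilon)$-archive of size $O(N\log^{m-2}N)$. For every large $N$, some connected PF requires $\Omega(N\log^{m-2}N)$ points. This PF can be taken to be a smooth $(m-1)$-manifold with boundary.*

### 4.4 Arbitrary fronts

**Definition 4.7 (Resistance exponent).** Put $R_1=1$ and, for $d\ge2$,

$$
R_d=1+\max_{\substack{p+q=d\\p,q\ge1}}\Big(\frac1{R_p}+\frac1{R_q}\Big)^{-1}. \tag{2}
$$

Take a binary tree with $d$ leaves, attach a stem above its root, and give every edge unit resistance. By the series and parallel laws, $R_d$ is the largest possible resistance between the free end of the stem and the joined leaves.

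| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $R_d$ | $1$ | $3/2$ | $8/5$ | $7/4$ | $55/31$ | $47/26$ | $123/67$ | $15/8$ |

The sequence is strictly increasing and satisfies $R_d\le2-1/d$, with equality when $d$ is a power of two (Lemma A.3).

To see how an extremal problem arises, take $A\subset\mathbb Z^d$ and a small $\eta>0$, and consider the points $(\eta^{b_1},\dots,\eta^{b_d})$ for $b\in A$. In units adapted to the point indexed by $a$, all exponents larger than $a_i$ look alike in coordinate $i$. The number of visible clusters is therefore about $|A\wedge a|$. This suggests defining

$$
w(A)=\max_{a\in A}|A\wedge a|.
$$

**Theorem 4.8 (Meets with one point).** *For every $d\ge1$ there are constants $c_d,C_d>0$ such that:*

① *Every nonempty finite $A\subset\mathbb Z^d$ satisfies $w(A)\ge c_d|A|^{1/R_d}$.*

② *For every integer $M\ge1$, some $A\subset\mathbb Z^d$ has $|A|=M$ and $w(A)\le C_dM^{1/R_d}$.*

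Our main result shows that these special configurations govern all PFs. The antichain property removes exactly one dimension.

**Theorem 4.9 (Archive exponent).** *Fix $m\ge2$ and $\varepsilon>0$.*

① *Every PF has an $(N,\varepsilon)$-archive of size $O(N^{R_{m-1}}\log^mN)$.*

② *For every large $N$, some finite PF $\mathcal T\subset\Delta_{m-1}$ has $\Omega(N^{R_{m-1}})$ points and no $(N,\varepsilon)$-archive other than itself. Given $\beta>0$, it can also be chosen so that no proper subset satisfies (1) with $\beta$ in place of $1-2\varepsilon$.*

**Remark 4.10 (Construction).** The bound in ① holds for every finite inclusion-minimal transversal. One can start from Lemma 4.3② and delete redundant points in any order.

**Remark 4.11 (General point sets).** Definition 4.1 makes sense for any compact $S\subset\mathbb R^d$, and the exponent is then $R_d$. For the upper bound, apply ① to the antichain $\{(x,-\sum_ix_i):x\in S\}$ and let $s_{d+1}\to0$. For the lower bound, omit the last coordinate in the proof of ②.

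## 5 Examples

**The simplex lattice.** On the PF $\Delta_{m-1}$, take the points whose coordinates are multiples of $1/H$ (Das and Dennis, 1998). Let $s=(1,\eta,\dots,\eta)$ with $\eta\to0$. The covering radius tends to $1/(2H)$, while $\delta_N$ tends to $1/(N-1)$. The lattice is therefore an archive only if $H\ge(N-1)/(2\varepsilon)$, which takes $\Omega(N^{m-1})$ points. Theorem 4.5 uses $O(N)$ points on the same PF.

**A hard three-objective PF.** For integers $0\le j<D$ and $1\le u,v\le D$, put

$$
y_1=\eta^{jD+u},\qquad y_2=\eta^{(D-1-j)D+v},\qquad y_3=1-y_1-y_2.
$$

This PF consists of $D$ grids, each of size $D\times D$. For small $\eta$, a given point $y$ is isolated in the units $(1/y_1,1/y_2,1)$, and each of the other grids collapses to $D$ clusters. Fewer than $2D^2$ clusters are visible in total, so for $N=2D^2$ the archive must contain $y$. All $D^3$ points must therefore be stored.

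The scale ratios here are extreme, and a polynomial loss requires this. If all ratios $s_i/s_j$ are at most $\Gamma\ge2$, rounding them to powers of two and storing one cover for each result takes only $O(N\log^{m-1}\Gamma)$ points.

## 6 Conclusions and future directions

This paper determines the cost of making the uniformity guarantee of UMOEA/D independent of units. The cost is a constant factor under full mapping and a power of $\log N$ on connected PFs. On arbitrary PFs it is a power of $N$ given by tree resistance.

Two questions remain. For $m\ge3$, we do not know whether any logarithmic factor is needed in Theorem 4.9①. Our constructions also assume access to the PF, and it would be useful to build such archives during an evolutionary search.

## Broader impact

The results are theoretical. An archive that is valid in all units lets stakeholders who disagree about the relative scales of the objectives work from the same candidates.

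## References

- Bárány, I. and Lehel, J. Covering with Euclidean boxes. *European Journal of Combinatorics*, 1987.
- Bungartz, H.-J. and Griebel, M. Sparse grids. *Acta Numerica*, 2004.
- Ceccarello, M., Pietracaprina, A., Pucci, G., and Upfal, E. MapReduce and streaming algorithms for diversity maximization in metric spaces of bounded doubling dimension. *PVLDB*, 2017.
- Das, I. and Dennis, J. E. Normal-boundary intersection. *SIAM Journal on Optimization*, 1998.
- Emmerich, M. T. M., Nezhadmoghaddam, M., and Falcón Cardona, J. G. Exact uniform L1 spacing for Solow–Polasky diversity on lines and ordered Pareto fronts. arXiv:2605.21922, 2026.
- Engel, K., Mitsis, T., Pelekis, C., and Reiher, C. Projection inequalities for antichains. *Israel Journal of Mathematics*, 2020. arXiv:1812.06496.
- Erdős, P. and Szekeres, G. A combinatorial problem in geometry. *Compositio Mathematica*, 1935.
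- Gonzalez, T. F. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 1985.
- He, L., Ishibuchi, H., Trivedi, A., Wang, H., Nan, Y., and Srinivasan, D. A survey of normalization methods in multiobjective evolutionary algorithms. *IEEE Transactions on Evolutionary Computation*, 2021.
- Jiang, L., Huang, C., and Chen, L. SURF: Steering the scalarization weight to uniformly traverse the Pareto front. arXiv:2605.20619, 2026a.
- Jiang, L., Sattigeri, P., and Chen, L. SURFACE: Preference distribution matching on Pareto fronts via scalarization steering. arXiv:2611.17484, 2026b.
- Papadimitriou, C. H. and Yannakakis, M. On the approximability of trade-offs and optimal access of web sources. *FOCS*, 2000.
- Rey, G. Pairwise meets of antichains in $\mathbb Z^d$. arXiv:2606.08772, 2026.
- Rote, G. and Tichy, R. F. Quasi-Monte-Carlo methods and the dispersion of point sequences. *Mathematical and Computer Modelling*, 1996.
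- Sayın, S. Measuring the quality of discrete representations of efficient sets in multiple objective mathematical programming. *Mathematical Programming*, 2000.
- Zhang, Q. and Li, H. MOEA/D: A multiobjective evolutionary algorithm based on decomposition. *IEEE Transactions on Evolutionary Computation*, 2007.
- Zhang, X., Lin, X., Zhang, Y., Chen, Y., and Zhang, Q. UMOEA/D: A multiobjective evolutionary algorithm for uniform Pareto objectives based on decomposition. arXiv:2402.09486, 2024a.
- Zhang, X., Li, G., Lin, X., Zhang, Y., Chen, Y., and Zhang, Q. Gliding over the Pareto front with uniform designs. *NeurIPS*, 2024b.

## Appendix A. Basic tools

A **weak antichain** is a set with no two elements $a,b$ such that $a_i<b_i$ for every $i$. The indices of the occupied cells of any one level form a weak antichain.

**Lemma A.1 (Engel et al., 2020, Theorem 1.5).** *A finite weak antichain $A\subset\mathbb Z^m$ satisfies $|A|\le\sum_{i=1}^m|\pi_iA|$.*

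The next lemma adds a random shift to the Halton argument of Rote and Tichy (1996). All boxes are axis-parallel.

**Lemma A.2.** *Let $K\subset[0,1)^d$ be compact with volume $v>0$, and let $n\ge1$. There is a set of $O(n)$ points of $K$ that meets every box in $K$ of volume at least $v/n$.*

*Proof.* Let $b_1,\dots,b_d$ be the first $d$ primes and put $B=2^d\prod_jb_j$. Coordinate $j$ of the Halton point with index $t\ge0$ is obtained by reflecting the base-$b_j$ digits of $t$ about the radix point.

A box in $[0,1)^d$ with sides $\ell_j$ contains a box $\prod_j[c_jb_j^{-e_j},(c_j+1)b_j^{-e_j})$ with integers $c_j,e_j$ and $b_j^{e_j}\le2b_j/\ell_j$. Membership in this smaller box prescribes $t$ modulo each $b_j^{e_j}$. By the Chinese remainder theorem, the first $M$ Halton points meet every box of volume at least $B/M$.

Take $M=\lceil2^dBn/v\rceil$ and shift these points by a uniform random vector modulo one. A box shifted back splits into at most $2^d$ boxes, so the shifted points meet every box of volume at least $v/n$. The expected number of them in $K$ is $Mv\le2^dBn+1$. Choose a shift with at most this many and keep the points in $K$. ∎

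**Lemma A.3.** *The sequence $R_d$ is strictly increasing, and $R_d\le2-1/d$ with equality at powers of two.*

*Proof.* We use induction. We have $R_2>R_1$, and replacing an optimal split $(p,q)$ of $d$ by $(p,q+1)$ gives $R_{d+1}>R_d$. For $p+q=d$,

$$
\Big(\frac1{R_p}+\frac1{R_q}\Big)^{-1}\le\frac{R_p+R_q}4\le1-\frac14\Big(\frac1p+\frac1q\Big)\le1-\frac1d.
$$

Equality holds throughout when $p=q$ is a power of two. ∎

## Appendix B. Missing proofs

### B.1 Proof of Lemma 4.3

① Put $\delta=\delta_N(\mathcal T,s)>0$. A maximal subset of $\mathcal T$ with pairwise distances greater than $\delta$ has fewer than $N$ points. The closed $\delta$-balls around these points cover $\mathcal T$. Choose $k$ with

$$
\frac{\varepsilon\delta}{2\sqrt m}<s_i2^{-k_i}\le\frac{\varepsilon\delta}{\sqrt m}\qquad(i\in[m]).
$$

Each ball meets at most $(2+4\sqrt m/\varepsilon)^m$ cells, so $k$ is $n$-admissible. Each cell has diameter at most $\varepsilon\delta$.

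② Fix $i$. Each admissible $k$ partitions $\mathcal T$ according to the dyadic interval of length $2^{-k_i}$ containing $y_i$. These partitions are nested and have at most $n$ parts. Hence one of them is finest, say the one of level $k_i^*$.

The partition of $\mathcal T$ into $k^*$-cells refines that of every admissible level. By Lemma A.1 it has at most $mn^{m-1}$ parts. Choose one point from each. ∎

### B.2 Proof of Theorem 4.5

Normalize so that $z=0$ and $\mathcal T\subset[0,1)^m$. Take $n=O(N)$ from Lemma 4.3 with $\varepsilon/m$ in place of $\varepsilon$. Define the closed sets

$$
K^-=\{x\ge0:x\le y\text{ for some }y\in\mathcal T\},\qquad K^+=\mathcal T+\mathbb R^m_{\ge0}.
$$

Their union is $\mathbb R^m_{\ge0}$ by full mapping. Their intersection is $\mathcal T$, because $\mathcal T$ is an antichain. Hence every segment from $K^-$ to $K^+$ meets $\mathcal T$.

**(Construction.)** For $F\subsetneq[m]$, identify $\mathbb R^F$ with the vectors supported on $F$, and put $K_F=K^-\cap\mathbb R^F$. For $p\in K_F$ and $i\notin F$, the half-line $p+\mathbb R_{\ge0}e_i$ starts in the bounded set $K^-$. It therefore meets $\mathcal T$, in a unique point $\phi_i(p)$.

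In particular, $K_F$ lies in the projection of $\mathcal T$ to $\mathbb R^F$. For $F\ne\emptyset$, its $|F|$-dimensional volume $v_F$ thus satisfies

$$
v_F\le n\prod_{j\in F}2^{-k_j}\qquad\text{for every admissible }k. \tag{3}
$$

Let $P_F\subset K_F$ be given by Lemma A.2 if $v_F>0$, and let it be empty otherwise. Put $P_\emptyset=\{0\}$. The set

$$
Y=\{\phi_i(p):F\subsetneq[m],\ i\notin F,\ p\in P_F\}
$$

has $O(N)$ points.

**(Coverage.)** Fix $y\in\mathcal T$ and an admissible $k$, and write $a_j=2^{-k_j}$. Starting from $x^0=y$, define $x^1,\dots,x^m$ by

$$
x^i_i=x^{i-1}_i+(m-1)a_i,\qquad x^i_j=\max\{x^{i-1}_j-a_j,0\}\quad(j\ne i).
$$

Coordinate $j$ is raised once by $(m-1)a_j$ and lowered $m-1$ times by at most $a_j$. Thus $x^m\ge y$, and $|x^i_j-y_j|\le(m-1)a_j$ for all $i,j$.

Let $i\ge1$ be the first index with $x^i\in K^+$. Then $x^{i-1}\in K^-$. Put $F=\{j\ne i:x^{i-1}_j\ge a_j\}$, and note that $x^i_j=0$ for $j\notin F\cup\{i\}$.

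If $F\ne\emptyset$, the box $\prod_{j\in F}[x^i_j,x^{i-1}_j]$ lies in $K_F$ and has volume $\prod_{j\in F}a_j$. By (3) it contains some $p\in P_F$. If $F=\emptyset$, take $p=0$. In both cases,

$$
0\le p+x^{i-1}_ie_i\le x^{i-1},\qquad p+x^i_ie_i\ge x^i.
$$

So the segment from $p+x^{i-1}_ie_i$ to $p+x^i_ie_i$ runs from $K^-$ to $K^+$, and it contains $\phi_i(p)\in Y$. Every coordinate of this point lies between the corresponding coordinates of $x^{i-1}$ and $x^i$. In any units, its distance from $y$ is therefore at most $m-1$ times the diameter of a $k$-cell. By Lemma 4.3①, $Y$ is an $(N,\varepsilon)$-archive.

**(Lower bound.)** Comparing volumes gives $\delta_N(\Delta_{m-1},\mathbf 1)=O(N^{-1/(m-1)})$. Covering the simplex by balls with radius of this order takes $\Omega(N)$ balls. ∎

### B.3 Proof of Theorem 4.6

Put $d=m-1$.

**(Growth of cell counts.)** We first show that a bounded connected set $S\subset\mathbb R^d$ satisfies

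$$
\nu_S(k)\le4^d\big(1+2^{-j}\nu_S(k+j\mathbf 1)\big)\qquad(j=0,1,2,\dots). \tag{4}
$$

Rescale so that $k=0$, and assume $\nu_S(0)>4^d$. Among the cells meeting $S$, at least $\nu_S(0)/4^d>1$ have indices in one residue class modulo $4$. Choose a point of $S$ in each. These points have pairwise $\ell_\infty$-distances greater than $3$.

By connectedness, for each chosen point $x$ and each $h\in[2^j]$, some point of $S$ has $\ell_\infty$-distance exactly $h2^{-j}$ from $x$. All the resulting points are at least $2^{-j}$ apart, so they lie in different cells of level $j\mathbf 1$. This proves (4).

**(Upper bound.)** Deleting a constant objective preserves distances and dominance, so we may assume that none is constant. Normalize the range of each objective to $[0,1/2]$, and take $n$ from Lemma 4.3. A negative $k_i$ gives the same partition as $k_i=0$, and $\nu_{\mathcal T}(k)\ge2^{k_i-1}$. It therefore suffices to consider levels in $\{0,\dots,L\}^m$, where $L=\lfloor\log_2n\rfloor+1$.

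Let $\mathcal M$ be the set of maximal admissible levels in this range. Choosing one point from each occupied cell of each $k\in\mathcal M$ gives a transversal $Y$. Each $\pi_i$ is injective on $\mathcal M$, and $\nu_{\pi_i\mathcal T}(\pi_ik)\le n$ for $k\in\mathcal M$. Lemma A.1 gives

$$
|Y|\le\sum_{i=1}^m\sum_{k\in\mathcal M}\nu_{\pi_i\mathcal T}(\pi_ik)
\le\sum_{i=1}^m\ \sum_{\substack{k'\in\{0,\dots,L\}^d\\ \nu_{\pi_i\mathcal T}(k')\le n}}\nu_{\pi_i\mathcal T}(k').
$$

Split $\{0,\dots,L\}^d$ into at most $d(L+1)^{d-1}$ lines of direction $\mathbf 1$. On each line, use (4) to compare every term with the last term that is at most $n$. The line contributes at most $4^d(L+1+2n)$. Hence $|Y|=O(nL^{d-1})=O(N\log^{m-2}N)$.

**(Lower bound.)** For $m=2$, use the simplex. Otherwise put $g=m-2$ and

$$
h=\lceil4\varepsilon\sqrt d\rceil,\qquad n=\Big\lfloor\frac{N-1}{(3h)^d}\Big\rfloor,\qquad L=\Big\lfloor\frac{\log_8n}{g}\Big\rfloor.
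$$

For $j\in\{0,\dots,L\}^g$, write $|j|=\sum_ij_i$. Place closed intervals $E_j$ of length $n2^{-|j|}$ end to end on a line, in any order. Define

$$
G_j=\prod_{i=1}^g\big(4^{-j_i}\mathbb Z\cap[0,1)\big),\qquad
S=\bigcup_j\Big((E_j\times G_j)\cup(\{\min E_j\}\times[0,1]^g)\Big).
$$

The set $S\subset\mathbb R^d$ consists of bundles of parallel segments joined by walls, so it is compact and connected. Let $\mathcal T=\{(x,-\sum_ix_i):x\in S\}$.

Fix $k\in\{0,\dots,L\}^g$ and use the units $s^k=(2^{-|k|},4^{k_1},\dots,4^{k_g},\eta)$. We cover the rescaled set $S$ by unit cubes. Since $n2^{-|j|-|k|}\ge1$, bundle $j$ needs at most

$$
2n\,2^{-|j|-|k|}\prod_{i=1}^g4^{\min(j_i,k_i)}=2n\,2^{-\|j-k\|_1}
$$

cubes. The sum over $j$ is at most $2\cdot3^gn$. The walls need at most $(L+1)^g4^{gL}\le8^{gL}\le n$ more cubes. Thus $3^dn$ cubes suffice.

Subdivide each cube into $h^d$ equal cubes. There are fewer than $N$ of these, and each has diameter at most $1/(4\varepsilon)$. For sufficiently small $\eta$, the pigeonhole principle gives

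$$
\varepsilon\,\delta_N(\mathcal T,s^k)<1/2. \tag{5}
$$

In these units, each of the $4^{|k|}$ segments of bundle $k$ contains $\lfloor n4^{-|k|}\rfloor\ge n4^{-|k|}/2$ consecutive unit segments. Their midpoints form a set of at least $n/2$ points with pairwise distances at least $1$. The first coordinate of each midpoint is at least $1/2$ from the ends of the rescaled interval $E_k$.

By (5), each midpoint needs its own archive point, and that point has its first coordinate in the interior of $E_k$. These interiors are disjoint. Every archive therefore has at least $(L+1)^gn/2=\Omega(N\log^{m-2}N)$ points.

Finally, replace $S$ by a sufficiently thin compact connected neighborhood with smooth boundary. The finitely many strict inequalities (5) persist, and so does the lower bound. ∎

### B.4 Proof of Theorem 4.8

Both parts use induction on $d$. For $d=1$ we have $w(A)=|A|$. Let $d\ge2$.

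**Part ①.** Write $M=|A|$ and $w=w(A)$.

**(A large subset with two small projections.)** Put $r=2^{2^d}+1$. We claim that there are $a,a'\in A$ for which

$$
B=\{x\in A:x\le a\vee a'\}\quad\text{satisfies}\quad|B|\ge M/r^3.
$$

This is trivial if $M<r$. Otherwise, recall that any sequence of $t^2+1$ reals has a weakly monotone subsequence of length $t+1$ (Erdős and Szekeres, 1935). Applying this to one coordinate after another, any $r$ points contain a triple that is monotone in every coordinate. Its middle point is at most the coordinatewise maximum of the other two.

By double counting, $A$ contains at least $\binom M3/\binom r3$ such triples. Some pair is the outer pair of at least $(M-2)/\big(3\binom r3\big)\ge M/r^3$ of them. This proves the claim.

Let $I=\{i:a_i\ge a_i'\}$ and $J=[d]\setminus I$. For $x\in B$ we have $x_I=(x\wedge a)_I$ and $x_J=(x\wedge a')_J$. Hence the projections of $B$ satisfy

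$$
|B_I|\le w,\qquad|B_J|\le w.
$$

If $I$ or $J$ is empty, then $w\ge M/r^3$, which suffices because $R_d\ge1$. Otherwise put $p=|I|$, $q=|J|$ and $D=|B|/(2w)$.

**(Applying induction twice.)** Write elements of $B$ as $(u,v)\in B_I\times B_J$, and let $B^u=\{v:(u,v)\in B\}$. Call $(u,v)\in B$ *good* if

$$
|B^u\wedge v|\ge c_qD^{1/R_q}.
$$

Fix $u$, and let $F$ be the set of $v\in B^u$ for which $(u,v)$ is not good. If $F\ne\emptyset$, induction gives $v\in F$ with

$$
c_q|F|^{1/R_q}\le|F\wedge v|\le|B^u\wedge v|<c_qD^{1/R_q}.
$$

So $|F|<D$ for every $u$, and at least $|B|-wD=wD$ pairs are good.

Consequently, there is a $v$ for which $G=\{u:(u,v)\text{ is good}\}$ has at least $D$ elements. By induction, some $u\in G$ satisfies $|G\wedge u|\ge c_pD^{1/R_p}$.

For each element of $G\wedge u$, choose one $u'\in G$ that produces it. The sets $\{u'\wedge u\}\times(B^{u'}\wedge v)$ are disjoint subsets of $A\wedge(u,v)$, and each pair $(u',v)$ is good. Since $(u,v)\in A$, we obtain

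$$
w\ge c_pc_q\,D^{1/R_p+1/R_q}.
$$

By (2), $D=O(w^{R_d-1})$. Therefore $M\le2r^3wD=O(w^{R_d})$.

**Part ②.** Let $(p,q)$ attain the maximum in (2), and put $\theta=1/R_p+1/R_q$, so that $R_d=1+1/\theta$. Set

$$
D=\lceil M^{1/(\theta+1)}\rceil,\qquad L=\lceil D^{\theta-1}\rceil.
$$

By induction, there are $D$-element sets $P\subset\mathbb Z^p$ and $Q\subset\mathbb Z^q$ with $w(P)w(Q)\le C_pC_qD^\theta$. Translate them so that all their coordinates lie in $[0,H)$ for some integer $H$. Define

$$
A=\bigcup_{j=1}^L(P+jH\mathbf 1)\times(Q-jH\mathbf 1).
$$

Then $|A|=LD^2\ge M$.

Let $a$ belong to block $j$. That block contributes at most $w(P)w(Q)$ elements to $A\wedge a$. A point of an earlier block exceeds $a$ in each of the last $q$ coordinates, so such a block contributes at most $|P|=D$ elements. Likewise, a later block contributes at most $|Q|=D$. Thus

$$
w(A)\le C_pC_qD^\theta+(L-1)D=O(D^\theta)=O(M^{1/R_d}).
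$$

Passing to an $M$-element subset cannot increase $w$. ∎

### B.5 Proof of Theorem 4.9

**Part ①.** Take $n$ from Lemma 4.3, and let $Y$ be a finite inclusion-minimal $n$-transversal. By minimality, each $y\in Y$ has an admissible level $k(y)$ such that

$$
y\text{ is the only point of }Y\text{ in its }k(y)\text{-cell}. \tag{6}
$$

We split $Y$ into $O(\log^mn)$ classes and encode each class as a set $A$ with $w(A)=O(n)$.

**(Ranks and classes.)** Fix $i$ and let $k_i^*=\max_{y\in Y}k_i(y)$. At most $n$ dyadic intervals of length $2^{-k_i^*}$ contain the $i$-th coordinate of a point of $Y$. Number these intervals consecutively from left to right. The *rank* $p_i(y)$ is the number of the interval containing $y_i$.

For $\kappa\le k_i^*$, the dyadic intervals of length $2^{-\kappa}$ group the ranks into sets of consecutive integers, which we call *$\kappa$-runs*. Increasing $\kappa$ refines the runs.

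As in a Whitney decomposition, we classify points by their distance to the boundary of their run. Let $[l,r]$ be the $k_i(y)$-run containing $p=p_i(y)$. Let $t_i(y)$ be the largest power of two not exceeding $1+\min(p-l,r-p)$. With $t_i=t_i(y)$,

$$
[p-t_i+1,\ p+t_i-1]\subseteq[l,r],\qquad[p-2t_i,\ p+2t_i]\not\subseteq[l,r]. \tag{7}
$$

The vector $t(y)$ takes at most $(1+\log_2n)^m$ values. Fix one value $t$, and let $Z=\{y\in Y:t(y)=t\}$. It suffices to show that $|Z|=O(n^{R_{m-1}})$.

**(Labels.)** For $y\in Z$, define the label $\ell_i(y)=\lfloor p_i(y)/t_i\rfloor$. Each label represents a block of $t_i$ consecutive integers.

If $\ell(y')=\ell(y)$, the first inclusion in (7) puts $y'$ in the $k(y)$-cell of $y$. By (6), $\ell$ is therefore injective on $Z$. Moreover, $\ell_i(y')<\ell_i(y)$ implies $y'_i<y_i$, so $\ell(Z)$ is a weak antichain. Lemma A.1 gives

$$
|Z|\le\sum_{i=1}^m|\pi_i\ell(Z)|. \tag{8}
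$$

**(Birth levels.)** For a label $b$ occurring in coordinate $i$, put

$$
\tau_i(b)=\min\{k_i(y):y\in Z,\ \ell_i(y)=b\}.
$$

*Claim. For $\kappa\le k_i^*$, each $\kappa$-run meets the blocks of at most eight labels $b$ with $\tau_i(b)\le\kappa$.*

Let the run be $[l',r']$, and let $q$ lie both in this run and in the block of such a label $b$. Choose $y\in Z$ attaining $\tau_i(b)$, and let $p$ and $[l,r]$ be as in (7). Then $|p-q|<t_i$.

Suppose that $q-l'\ge3t_i$ and $r'-q\ge3t_i$. Then $[p-2t_i,p+2t_i]\subseteq[l',r']$. Both runs contain $p$, and $\kappa\ge k_i(y)$, so $[l',r']\subseteq[l,r]$. This contradicts (7).

Hence $q$ is among the first or last $3t_i$ integers of the run. Each of these two sets meets at most four blocks, which proves the claim.

**(Reordering by birth level.)** In each coordinate, renumber the labels by distinct integers in nondecreasing order of $\tau_i$, breaking ties arbitrarily. Let $a(y)$ be the renumbered label vector of $y$, and put $A=a(Z)$. Renumbering preserves the sizes of all coordinate projections.

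Fix $y\in Z$ and an occupied $k(y)$-cell, and let $y'\in Z$ range over that cell. Coordinate $i$ of $a(y')\wedge a(y)$ equals $a_i(y)$ unless $a_i(y')<a_i(y)$. In the latter case,

$$
\tau_i(\ell_i(y'))\le\tau_i(\ell_i(y))\le k_i(y),
$$

so the claim leaves at most eight possible values of $a_i(y')$. The cell thus contributes at most $9^m$ elements to $A\wedge a(y)$. There are at most $n$ occupied $k(y)$-cells, so $w(A)\le9^mn$.

Projections commute with meets, so $w(\pi_iA)\le9^mn$ as well. Theorem 4.8① in dimension $m-1$ gives

$$
|\pi_i\ell(Z)|=|\pi_iA|=O(n^{R_{m-1}}).
$$

Together with (8), this proves ①.

**Part ②.** Put $d=m-1$. By Theorem 4.8②, for large $N$ there is a set $A\subset\mathbb Z^d$ with $2^dw(A)<N$ and $|A|=\Omega(N^{R_d})$. Translate it so that all coordinates are at least $1$. For $0<\eta\le1/(2d)$, define

$$
y(b)=\Big(\eta^{b_1},\dots,\eta^{b_d},\ 1-\sum_{i=1}^d\eta^{b_i}\Big),\qquad\mathcal T=\{y(b):b\in A\}\subset\Delta_{m-1}.
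$$

Fix $a\in A$ and use the units $s=(\eta^{-a_1},\dots,\eta^{-a_d},1)$. Group the points $y(b)$ into clusters according to $b\wedge(a+\mathbf 1)$. The number $N'$ of clusters is at most $2^d|A\wedge a|<N$, and $y(a)$ forms a cluster by itself.

If $y(b)$ and $y(b')$ share a cluster, then for each $i$ either $b_i=b_i'$ or both exceed $a_i$. Their distance is at most $\sqrt d\,\eta+d\eta\le2d\eta$.

If they lie in different clusters, then, after exchanging them if necessary, some $i$ has $b_i\le a_i$ and $b_i<b_i'$. Their distance is at least $\eta^{b_i-a_i}(1-\eta)\ge1/2$.

It follows that

$$
\delta_N(\mathcal T,s)\le2d\eta,\qquad\delta_{N'}(\mathcal T,s)\ge1/2.
$$

A nonempty set $Y\subseteq\mathcal T$ that omits $y(a)$ has covering radius at least $1/2$. It also meets fewer than $N'$ clusters, so $\delta_{N'}(Y,s)\le2d\eta$.

Choose $\eta<\min\{1/\varepsilon,\beta\}/(4d)$. Then $Y$ is not an $(N,\varepsilon)$-archive, and $\delta_{N'}(Y,s)<\beta\,\delta_{N'}(\mathcal T,s)$. Since $a$ was arbitrary, both assertions follow. ∎
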